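\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newdefinition{rmk}{Remark}
\newdefinition{definition}{Definition}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\begin{frontmatter}

\title{Gaps and holes in optimal eigenvalue inclusion sets for tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The two eigenvalue inclusion sets with exclusions given by Li, Li, Liu and Li (arXiv:1706.00944) depend only on the diagonal entries, the moduli $|a_{ij\cdots j}|$ and the deleted row sums of a tensor, and not on its order. We study the smallest inclusion set with this property. For a tensor of dimension $n\geq 2$ with real diagonal, it meets the real axis in at most $17n^3$ intervals. For every order $m\geq 3$ and every $n\geq 35$, a real tensor is constructed for which there are at least $2\lfloor n/35\rfloor^3$ intervals. The two known sets exclude points from only $O(n)$ and $O(n^2)$ of the gaps of this tensor. For matrices with real diagonal, the largest number of intervals has exact order $n^2$. When complex diagonal entries are allowed, the smallest set can have at least $\lfloor n/35\rfloor^4$ holes for $m\geq3$, and at least $\lfloor n/35\rfloor^3$ holes for matrices.
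\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $m,n\geq 2$ and $N=\{1,\ldots,n\}$. We write $\mathbb{C}^{[m,n]}$ ($\mathbb{R}^{[m,n]}$) for the set of complex (real) tensors $\A=(a_{i_1\cdots i_m})$ of order $m$ and dimension $n$, so that matrices are the case $m=2$. Following Qi \cite{Qi} and Lim \cite{Lim}, $\lambda\in\mathbb{C}$ is an eigenvalue of $\A$ if some nonzero $x\in\mathbb{C}^n$ satisfies
\begin{equation}\label{eig}
\sum_{i_2,\ldots,i_m\in N}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}=\lambda x_i^{m-1},\qquad i\in N.
\end{equation}
It is an H-eigenvalue if $\lambda$ and $x$ are real. The set of eigenvalues is $\sigma(\A)$. The entries with first index $i$ form the $i$th row of $\A$, and $r_i$ denotes the sum of their moduli with $a_{i\cdots i}$ left out.

Qi \cite{Qi} located eigenvalues in a union of $n$ Ger\v{s}gorin disks, and Li, Li and Kong \cite{LLK} replaced the disks by smaller Brauer-type sets. Melman \cite{Me} showed for matrices that pieces can be cut out of the Ger\v{s}gorin disks. Li, Li, Liu and Li \cite{LLLL} carried this out for the two tensor sets, obtained inclusion sets $\Omega(\A)$ and $\Theta(\A)$, and proposed looking for exclusions in other sets as well. Such refinements continue to appear; a recent one for matrices is \cite{CMP}. Best possible sets have also been studied. Levinger and Varga \cite{LV} characterized the eigenvalues of all matrices with a given diagonal and given off-diagonal moduli, and Camion and Hoffman \cite{CH} proved the corresponding nonsingularity theorem. The minimal Ger\v{s}gorin set of a tensor \cite{LL} is best possible when upper bounds on the off-diagonal moduli are given.

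These characterizations do not tell us how many separate pieces can be excluded. That number limits what any explicit formula can achieve, and to our knowledge its growth has not been determined, even for matrices.

In this paper we count the pieces for the smallest inclusion set $S(\A)$ that uses the same information as $\Omega(\A)$ and $\Theta(\A)$. For a real diagonal, the largest possible number of intervals in $S(\A)\cap\mathbb{R}$ has exact order $n^3$ when $m\geq3$, and $n^2$ when $m=2$. It follows that, for $m\geq3$ and large $n$, no formula on this information with a bounded number of Brauer-type inequalities per pair of indices can find more than a fraction $O(1/n)$ of the gaps in our example. This remains true if the formula is only required to locate H-eigenvalues of real tensors of order $m$. We then use complex diagonal entries to produce on the order of $n^4$ holes in $S(\A)$ when $m\geq3$, and $n^3$ holes when $m=2$. By comparison, $\Omega(\A)$ never has more than $4n^2$ holes.

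\section{The optimal inclusion set for tensors}

Put
\[
a_i=a_{i\cdots i},\qquad b_{ij}=|a_{ij\cdots j}|\quad(j\neq i),\qquad s_i=r_i-\sum_{j\neq i}b_{ij}.
\]
We call the numbers $a_i$, $b_{ij}$, $r_i$ the \emph{data} of $\A$. The entries $a_{ij\cdots j}$, including the diagonal ones, are called \emph{pure}, and the others \emph{mixed}. Thus $s_i$ is the sum of the moduli of the mixed entries in row $i$, and the vector $s=(s_i)$ is zero for a matrix. The sets of \cite{LLLL} are the following.

\begin{thm}[\cite{LLLL}]\label{known}
Let $\A\in\mathbb{C}^{[m,n]}$. For $j\neq i$ let
\begin{align*}
\Gamma_i&=\{z:|z-a_i|\leq r_i\},\qquad \Delta_{ij}=\{z:|z-a_j|<2b_{ji}-r_j\},\\
\mathcal{K}_{ij}&=\{z:(|z-a_i|-r_i+b_{ij})|z-a_j|\leq b_{ij}r_j\},\\
\Lambda_{ij}&=\{z:(|z-a_i|+r_i-b_{ij})|z-a_j|<b_{ij}(2b_{ji}-r_j)\}.
\end{align*}
Then $\sigma(\A)$ is contained in both
\[
\Omega(\A)=\bigcup_{i}\Big(\Gamma_i\setminus\bigcup_{j\neq i}\Delta_{ij}\Big)
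\quad\text{and}\quad
\Theta(\A)=\bigcup_{i}\bigcup_{j\neq i}\Big(\mathcal{K}_{ij}\setminus\bigcup_{p\neq i}\Lambda_{ip}\Big).
\]
\end{thm}

Both sets are functions of the data alone. The limit of all improvements of this kind is therefore the set defined next.

\begin{definition}
For $\ell\geq2$, let $S_\ell(\A)$ be the union of the spectra of all tensors in $\mathbb{C}^{[\ell,n]}$ with the same data as $\A$. The \emph{optimal set} of $\A$ is $S(\A)=\bigcup_{\ell\geq2}S_\ell(\A)$.
\end{definition}

An inclusion set computed from the data contains $S_m(\A)$ if it is valid for order $m$, and contains $S(\A)$ if it is valid for every order. In particular $S(\A)$ is bounded, and
\[
\sigma(\A)\subseteq S_m(\A)\subseteq S(\A)\subseteq\Omega(\A)\cap\Theta(\A).
\]
To decide which points belong to $S(\A)$ we use a classical result.

\begin{thm}[Camion and Hoffman \cite{CH}]\label{CH}
Let $B=(b_{ij})$ be a nonnegative square matrix. Every complex matrix $(c_{ij})$ with $|c_{ij}|=b_{ij}$ for all $i,j$ is nonsingular if and only if there are a permutation $\phi$ and a positive vector $v$ such that
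\begin{equation}\label{dom}
b_{i\phi(i)}v_{\phi(i)}>\sum_{j\neq\phi(i)}b_{ij}v_j\qquad\text{for all }i.
\end{equation}
\end{thm}

For $z\in\mathbb{C}$, let $B(z)$ be the matrix with off-diagonal entries $b_{ij}$ and diagonal entries $|z-a_i|$. We say that $\phi$ is \emph{dominant at $z$} if (\ref{dom}) holds for $B(z)$ and some positive $v$. Let $M_\phi(z)$ be obtained from $B(z)$ by negating all entries outside the positions $(i,\phi(i))$. Then (\ref{dom}) reads $M_\phi(z)v>0$, with inequalities taken entrywise. After a permutation of the columns, the standard characterization of nonsingular M-matrices \cite[Chapter 6]{BP} gives
\begin{equation}\label{Mmat}
\phi\text{ is dominant at }z\iff M_\phi(z)\text{ is invertible and }M_\phi(z)^{-1}\geq0.
\end{equation}
For matrices, the next lemma amounts to the characterization in \cite{LV}.

\begin{lem}\label{member}
Let $\A\in\mathbb{C}^{[m,n]}$, $z\in\mathbb{C}$ and $\ell\geq3$.

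{\rm(i)} If no permutation is dominant at $z$, then $z\in S_\ell(\A)$. If moreover $s=0$, then $z\in S_2(\A)$.

{\rm(ii)} Let $\phi$ be dominant at $z$ and $y=M_\phi(z)^{-1}s$. Then $z\notin S_2(\A)$, and $z\in S_\ell(\A)$ if and only if
\begin{equation}\label{test}
y_p^{\ell-2}y_q\geq1\qquad\text{for some }p\neq q.
\end{equation}
If {\rm(\ref{test})} holds and $z,a_1,\ldots,a_n$ are real, then $z$ is an H-eigenvalue of a real tensor of order $\ell$ with the data of $\A$.
\end{lem}

\begin{proof}
We begin with an observation. Suppose that a tensor has eigenvalue $0$, that the moduli of its pure entries form $B(z)$, and that its mixed row sums are $s_i$. Multiply row $i$ by a number of modulus one so that its diagonal entry becomes $a_i-z$, and then add $z$ to the diagonal. The new tensor has the data of $\A$, and it has eigenvalue $z$ with the same eigenvector. If the original tensor, $z$ and the $a_i$ are real, the multipliers can be taken to be $\pm1$.

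(i) By Theorem \ref{CH}, a matrix $C$ with moduli $B(z)$ has a null vector $v\neq0$. This settles the case of order $2$. For order $\ell$, use $C$ as the pure entries and choose $x$ with $x_j^{\ell-1}=v_j$. Place $s_i/2$ and $-s_i/2$ at the positions $(i,1,\ldots,1,2)$ and $(i,2,1,\ldots,1)$, and zeros at the other mixed positions. The mixed terms cancel, so the observation applies.

(ii) Theorem \ref{CH} gives $z\notin S_2(\A)$. Let $z$ be an eigenvalue, with eigenvector $x$, of a tensor of order $\ell$ having the data of $\A$. Choose $p\neq q$ so that $|x_p|$ and $|x_q|$ are the largest and second largest moduli, and put
\[
\mu=|x_p|^{\ell-2}|x_q|,\qquad v_j=|x_j|^{\ell-1}.
\]
Every monomial attached to a mixed entry has modulus at most $\mu$. Isolating the term in $x_{\phi(i)}^{\ell-1}$ in the $i$th equation of (\ref{eig}) gives $M_\phi(z)v\leq\mu s$. By (\ref{Mmat}), $v\leq\mu y$. Hence $\mu>0$ and
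\[
\mu^{\ell-1}=v_p^{\ell-2}v_q\leq\mu^{\ell-1}y_p^{\ell-2}y_q,
\]
which is (\ref{test}).

Conversely, assume (\ref{test}). Put $x_j=y_j^{1/(\ell-1)}$ and $\mu=x_p^{\ell-2}x_q\geq1$. Use $M_\phi(z)$ as the pure entries. As the only mixed entries of row $i$, place $-(1+\mu^{-1})s_i/2$ and $(1-\mu^{-1})s_i/2$ at the positions $(i,p,\ldots,p,q)$ and $(i,q,p,\ldots,p)$. Their moduli add up to $s_i$, and the value of row $i$ at $x$ is $(M_\phi(z)y)_i-s_i=0$. The observation finishes the proof.
\end{proof}

\begin{rmk}\label{append}
Lemma \ref{member} has three consequences that we shall use.

(a) If $s=0$, all the sets $S_\ell(\A)$ coincide. For a matrix $A$, the optimal set is thus the set $S_2(A)$ studied in \cite{LV}.

(b) If $\phi$ is dominant at $z$, then $z\in S(\A)$ exactly when there are $p\neq q$ with either $y_p>1$ and $y_q>0$, or $y_p=y_q=1$.

(c) Enlarge $\A$ by a diagonal block that has only pure entries, given by one of the matrices
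\[
(c),\qquad\begin{pmatrix}c&\rho\\ \rho&c\end{pmatrix}\quad(\rho>0).
\]
Then $S_m(\A)$ and $S(\A)$ are replaced by their unions with the point $c$, or with the circle $|z-c|=\rho$, respectively. Indeed, on that point or circle the new block of $B(z)$ is singular, so no permutation is dominant. Elsewhere the new block has a dominant permutation, and $y$ is extended by zeros.
\end{rmk}

\section{Gaps in the optimal set for tensors}

By the intervals of a subset of $\mathbb{R}$ we mean its connected components, single points included. A \emph{gap} of $S(\A)$ is an interval of $\mathbb{R}\setminus S(\A)$. We first give the upper bound.

\begin{thm}\label{upper}
Let $\A\in\mathbb{C}^{[m,n]}$ have real diagonal entries. Then $S(\A)\cap\mathbb{R}$ has at most $17n^3$ intervals. If $s=0$, it has at most $10n^2$ intervals.
\end{thm}

\begin{proof}
Consider real numbers $t_1<\cdots<t_K$ and permutations $\phi_1,\ldots,\phi_K$ such that $\phi_k$ is dominant at $t_k$ and $\phi_k\neq\phi_{k+1}$. We claim that $K\leq2n+1$.

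Let $C$ have diagonal entries $a_i$ and off-diagonal entries $\varepsilon_{ij}b_{ij}$, where the $\varepsilon_{ij}$ are independent uniform random signs. Shrinking the entries of $C-t_kI$ outside the positions $(i,\phi_k(i))$ to zero preserves (\ref{dom}), and hence nonsingularity. The sign of $\det(C-t_kI)$ is therefore a nonrandom sign times
\[
\prod_{i:\,\phi_k(i)\neq i}\varepsilon_{i\phi_k(i)}.
\]
Different permutations occupy different sets of off-diagonal positions, so the signs at $t_k$ and $t_{k+1}$ differ with probability $1/2$. Since $\det(C-tI)$ has degree $n$ in $t$, taking expectations gives $(K-1)/2\leq n$. This proves the claim.

Choose such a sequence with $K$ as large as possible. We have $K\geq1$, since the identity is dominant for large $t$. Cut the line at the points $t_k$ and $a_i$. This uses at most $3n+1$ points and leaves at most $3n+2$ open intervals. In each of these intervals $U$, at most two permutations are ever dominant, for otherwise the sequence could be lengthened.

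Let $\phi$ be dominant somewhere in $U$. On $U$, the diagonal entries of $M_\phi(t)$ are linear in $t$ and the other entries are constant. Thus $D=\det M_\phi$ is a nonzero polynomial of degree at most $n$. By Cramer's rule, $y_p=D_p/D$ with $\deg D_p\leq n-1$. Cut $U$ at the roots of the nonzero polynomials among
\[
D,\qquad D_p,\qquad D_p-D\qquad(p\in N).
\]
This takes at most $n+n(n-1)+n^2=2n^2$ points for each $\phi$.

On each resulting open interval, the set where $\phi$ is dominant is open by (\ref{dom}) and relatively closed by (\ref{Mmat}). So either no permutation is dominant at any of its points, or some $\phi$ is dominant throughout. In the second case the signs of all $y_p$ and $y_p-1$ are constant. By Lemma \ref{member}(i) and Remark \ref{append}(b), the interval lies inside $S(\A)$ or is disjoint from it.

As $S(\A)$ is bounded, the number of intervals of $S(\A)\cap\mathbb{R}$ is at most the number of cut points, which is at most
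\[
3n+1+4n^2(3n+2)\leq17n^3.
\]
If $s=0$, only the roots of $D$ occur, and the count is $3n+1+2n(3n+2)\leq10n^2$.
\end{proof}

Next we show that both exponents are attained. The construction has two parts: we describe a class of functions that can be built into the vector $y$, and we find members of this class that cross the level $1$ very often.

A \emph{scheme} with $K$ steps is a sequence of functions
\[
g_0=1,\qquad g_k(z)=|z-\alpha_k|^{e_k}\sum_{j<k}c_{kj}g_j(z)\quad(1\leq k\leq K),
\]
where $\alpha_k\in\mathbb{R}$, $e_k=\pm1$ and $c_{kj}\geq0$. Its \emph{poles} are the $\alpha_k$ with $e_k=-1$. An \emph{output} is a linear combination of $g_0,\ldots,g_K$ with nonnegative coefficients. The following lemma adapts the familiar representation of sums over paths by determinants; see Valiant \cite{Va}.

\begin{lem}\label{realize}
Let $f_1,\ldots,f_h$ be outputs of a scheme with $K$ steps, let $E\subset\mathbb{C}$ be a compact set containing no pole, and let $\eta>0$. Assume $m\geq3$, or $m=2$ and $h=1$. Then there are a real tensor $\A$ of order $m$ and dimension at most $2K+2h+1$, and a continuous function $Y$ on $E$ with $|Y-\max_l f_l|<\eta$, such that for $z\in E$:

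{\rm(i)} if $Y(z)<1$, then $z\notin S(\A)$;

{\rm(ii)} if $Y(z)=1$, then $z\in S_m(\A)$; if $z$ is also real, it is an H-eigenvalue of a real tensor of order $m$ with the data of $\A$.
\end{lem}

\begin{proof}
Write $f_l=\sum_jc^{(l)}_jg_j$. Choose $\theta>0$ so small that all the functions $\theta g_k$ and $\theta\sum_{j<k}c_{kj}g_j$ are less than $1/2$ on $E$. We use the indices $0,1,\ldots,K$, an additional index $k'$ whenever $e_k=1$, and two output indices $l^+,l^-$ for each $l$. Let $\phi$ interchange each pair $k,k'$ and fix all other indices.

Suppose first that $m\geq3$, and let $R>0$. We choose the data so that the rows of $M_\phi(z)y=s$ are
\[
\begin{array}{ll}
\text{row }0:& |z-R|\,y_0=\theta R,\\[2pt]
\text{row }k,\ e_k=-1:& |z-\alpha_k|\,y_k-\sum_{j<k}c_{kj}y_j=0,\\[2pt]
\text{row }k,\ e_k=1:& R\,y_{k'}-|z|\,y_k-R\sum_{j<k}c_{kj}y_j=0,\\[2pt]
\text{row }k':& y_k-|z-\alpha_k|\,y_{k'}=0,\\[2pt]
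\text{row }l^{\pm}:& |z-R|\,y_{l^\pm}-\theta^{-1}R\sum_jc^{(l)}_jy_j=0.
\end{array}
\]
That is, the diagonal entries of $\A$ in these five kinds of row are $R$, $\alpha_k$, $0$, $\alpha_k$ and $R$. The other pure entries are the moduli of the displayed constant coefficients. Row $0$ has one mixed entry equal to $\theta R$, and all other mixed entries are zero.

Divide the rows in which $R$ appears by $R$. As $R\to\infty$, the coefficient matrix converges uniformly on $E$ to a matrix $M_\infty(z)$. Order the unknowns by increasing $k$, with $y_{k'}$ just before $y_k$ and the outputs last, and match the unknown $y_j$ with row $\phi^{-1}(j)$. In this order $M_\infty(z)$ is lower triangular, with positive diagonal and nonpositive off-diagonal entries. Hence
\[
v(z)=M_\infty(z)^{-1}(1,\ldots,1)^T
\]
is positive and bounded on $E$. For large $R$ we get $M_\phi(z)v(z)>0$, so $\phi$ is dominant throughout $E$.

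The solution $y(z)$ converges uniformly on $E$ to the solution of the limiting system, which is
\[
y_k=\theta g_k,\qquad y_{k'}=\theta\sum_{j<k}c_{kj}g_j,\qquad y_{l^\pm}=f_l.
\]
Moreover $y_{l^+}=y_{l^-}$ exactly. Put $Y=\max_ly_{l^+}$. Fix $R$ so large that $|Y-\max_lf_l|<\eta$ and all coordinates other than the outputs are less than $1$ on $E$. If $Y(z)<1$, all coordinates of $y(z)$ are less than $1$. If $Y(z)=1$, two of them equal $1$. Lemma \ref{member}(ii) gives both assertions.

Now let $m=2$ and $h=1$. Keep $M=M_\phi(z)$, $s$, $y$ and $Y$ as above. Form a matrix from the pure entries, and put the additional entry $\theta R$ at position $(0,1^+)$. If $e$ is the coordinate vector of the index $1^+$, then for this matrix the role of $M$ is taken by
\[
M'=M-se^T=M(I-ye^T),\qquad e^Ty=Y.
\]
When $Y<1$, we have $(M')^{-1}=\big(I+ye^T/(1-Y)\big)M^{-1}\geq0$. So $\phi$ is dominant, and (i) follows from Lemma \ref{member}(ii), since a matrix has no mixed entries. When $Y=1$, we have $M'y=0$, and the observation in the proof of Lemma \ref{member} gives (ii).
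\end{proof}

The next lemma uses two standard devices, the Bernstein basis and the expression of a spline through its jumps. The difficulty is that a scheme cannot subtract. Spacing the knots geometrically overcomes this by giving every jump positive coefficients in one common basis.

\begin{lem}\label{oscillate}
Let $1\leq h\leq d$ be integers and $J=2hd^2$. There are a scheme with $14d$ steps whose only pole is $1$, outputs $f_1,\ldots,f_h$, and points $0<t_0<t_1<\cdots<t_{2J}<1$ such that $\max_lf_l(t_i)<1$ for even $i$ and $\max_lf_l(t_i)>1$ for odd $i$.
\end{lem}

\begin{proof}
For $v>0$ let
\[
F(v)=-\gamma\prod_{i=1}^d(v+v^{-1}-2-i),\qquad\gamma>0.
\]
This function has $2d$ simple zeros and is negative near $0$ and $\infty$. It is therefore positive on $d$ bounded intervals with disjoint closures. Choose $\gamma$ so that $F$ exceeds $2d$ somewhere in each of them.

Let $H$ be either $F$ or $-F^2$. In both cases
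\[
H(v)=\xi_0-\sum_{p=1}^{\nu}\xi_p(v^p+v^{-p}),\qquad1\leq\nu\leq2d,\quad\xi_\nu>0.
\]
For $L>1$, the identity $v^p-v^{-p}=(v-1)\sum_{q=-p}^{p-1}v^q$ gives
\begin{equation}\label{jump}
H(v/L)-H(vL)=(v-1)P_H(v),
\end{equation}
where
\[
P_H(v)=\sum_{p=1}^{\nu}\xi_p(L^p-L^{-p})\sum_{q=-p}^{p-1}v^q.
\]
For $-\nu\leq q<\nu$, the coefficient of $v^q$ in $P_H$ is $\xi_\nu L^\nu+O(L^{\nu-1})$. Fix $L$ so large that these coefficients are positive for both choices of $H$, and that all zeros of $F$ lie in $(L^{-1},L)$.

The knots $u_j=L^{2j+1}$, $1\leq j<d$, divide $(0,\infty)$ into $d$ windows. Define $\widehat H(u)$ on the $j$th window to be $H_j(u)=H(u/L^{2j})$. By (\ref{jump}),
\[
H_{j+1}(u)-H_j(u)=(u/u_j-1)P_H(u/u_j).
\]
Hence $\widehat H$ is continuous, and
\begin{equation}\label{spline}
2\widehat H(u)=H_1(u)+H_d(u)+\sum_{j=1}^{d-1}|u/u_j-1|\,P_H(u/u_j),
\end{equation}
because on the $k$th window the sum telescopes to $(H_k-H_1)-(H_d-H_k)$.

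Substitute $u=t/(1-t)$ with $0<t<1$, and put
\[
\tau_j=\frac{u_j}{1+u_j},\qquad\beta_q(z)=|z|^{2d+q}|z-1|^{2d-q}\quad(|q|\leq2d).
\]
On $(0,1)$ we have
\begin{equation}\label{bern}
\beta_0u^q=\beta_q,\qquad|u/u_j-1|=\frac{|t-\tau_j|}{\tau_j|t-1|},\qquad\sum_{|q|\leq2d}\binom{4d}{2d+q}\beta_q=1.
\end{equation}
By (\ref{spline}) and (\ref{bern}), the function $\beta_0\widehat H$ on $(0,1)$ is the sum of a real linear combination of the $\beta_q$ and a function
\[
T_H(z)=\frac{1}{|z-1|}\sum_{j=1}^{d-1}|z-\tau_j|\sum_{|q|\leq2d}c^H_{jq}\beta_q(z),\qquad c^H_{jq}\geq0.
\]

One scheme produces all the $\beta_q$ and both functions $T_H$. It takes $4d$ steps to reach $\beta_{-2d}=|z-1|^{4d}$. It takes $8d$ more to obtain the remaining $\beta_q$, by alternately multiplying by $|z|$ and dividing by $|z-1|$. Each $T_H$ then takes $d$ steps. The total is $14d$.

Let $G(t)=\widehat F(t/(1-t))$. For $H=-F^2$ the corresponding function is $-G^2$. For $1\leq l\leq h$ and $0<t<1$, put
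\[
f_l(t)=1+\epsilon\,\beta_0(t)\Big(\tfrac14-\big(G(t)-(2l-1)\big)^2\Big).
\]
Expanding the square and using the last identity in (\ref{bern}), we obtain
\[
f_l=\epsilon\,T_{-F^2}+2(2l-1)\epsilon\,T_F+\sum_{|q|\leq2d}\left(\binom{4d}{2d+q}+\epsilon\,\omega_{lq}\right)\beta_q,
\]
where the real numbers $\omega_{lq}$ do not depend on $\epsilon$. For small $\epsilon>0$ all coefficients are positive, so this formula defines $f_l$ as an output.

If $G(t)$ is an even integer, then $f_l(t)<1$ for every $l$. If $G(t)=2l-1$ with $1\leq l\leq h$, then $f_l(t)>1$. There are $d^2$ disjoint closed intervals, $d$ in each window, at whose ends $G$ vanishes and inside which it exceeds $2d$. On each of them, the intermediate value theorem gives increasing points at which $G$ takes the values
\[
0,1,\ldots,2h-1,2h,2h-1,\ldots,1,0.
\]
This list contains $2h$ odd values. Join the $d^2$ lists in order, keeping one point from each pair of consecutive zeros. The resulting points are $t_0,\ldots,t_{2J}$.
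\end{proof}

\begin{thm}\label{lower}
Let $m\geq2$, $n\geq35$ and $d=\lfloor n/35\rfloor$. Put $J=2d^3$ if $m\geq3$, and $J=2d^2$ if $m=2$. There are $\A\in\mathbb{R}^{[m,n]}$ and real numbers
\[
z_0<\lambda_1<z_1<\cdots<\lambda_J<z_J
\]
such that no $z_i$ belongs to $S(\A)$, while each $\lambda_i$ is an H-eigenvalue of a real tensor of order $m$ with the data of $\A$. In particular, both $S_m(\A)\cap\mathbb{R}$ and $S(\A)\cap\mathbb{R}$ have at least $J$ intervals.
\end{thm}

\begin{proof}
Apply Lemma \ref{oscillate} with $h=d$ if $m\geq3$, and with $h=1$ if $m=2$. Then apply Lemma \ref{realize} with
\[
E=\{z:t_0\leq\operatorname{Re}z\leq t_{2J},\ |\operatorname{Im}z|\leq1\}.
\]
Take $\eta$ so small that $Y(t_i)<1$ for even $i$ and $Y(t_i)>1$ for odd $i$. Put $z_i=t_{2i}$, and choose $\lambda_i\in(t_{2i-2},t_{2i-1})$ with $Y(\lambda_i)=1$. By Lemma \ref{realize}, these numbers have the stated properties.

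The dimension is at most $30d+1\leq n$. Raise it to $n$ by appending $1\times1$ blocks $(2)$. By Remark \ref{append}(c), the $z_i$ stay outside the optimal set. The $\lambda_i$ remain H-eigenvalues, since eigenvectors can be extended by zeros.
\end{proof}

Theorem \ref{lower} gives a lower bound on the length of any formula that finds these gaps. Say that a set has a \emph{description of length $Q$ and degree $\kappa$} if it is obtained by unions, intersections and complements from $Q$ inequalities, each of which is a polynomial inequality of degree at most $\kappa$ in at most $\kappa$ of the distances $|z-a_i|$. The real coefficients may depend on the data in any way.

\begin{corollary}\label{formula}
Let $m\geq3$, and let $\A$ be the tensor of Theorem \ref{lower}. Suppose that $X$ contains the H-eigenvalues of all real tensors of order $m$ with the data of $\A$, and has a description of length $Q$ and degree $\kappa$. Then $X$ contains all but at most $\kappa(\kappa+2)Q+1$ of the $2d^3+1$ gaps of $S(\A)$ through $z_0,\ldots,z_J$.
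\end{corollary}

\begin{proof}
For each inequality, cut $\mathbb{R}$ at the diagonal entries that it involves. On each of the at most $\kappa+1$ pieces it is given by a polynomial of degree at most $\kappa$. Cut at the roots of this polynomial too, unless it is zero. At most $\kappa(\kappa+2)Q$ points are used in all, and membership in $X$ is constant on each remaining open interval. So $\mathbb{R}\setminus X$ has at most $\kappa(\kappa+2)Q+1$ intervals. None contains a point $\lambda_i$, and hence each meets at most one of the gaps in question.
\end{proof}

\begin{rmk}\label{count}
For each $j$, at most one $i$ satisfies $2b_{ji}>r_j$. Hence at most $n$ of the sets $\Delta_{ij}$, and at most $n$ of the sets $\Lambda_{ij}$, are nonempty. Thus $\Omega(\A)$ has a description of length at most $2n$ and degree $1$, and $\Theta(\A)$ has one of length at most $n^2$ and degree $2$. They exclude points from at most $6n+1$ and $8n^2+1$ of these gaps, respectively. To reach a fixed positive proportion of the gaps with bounded degree, a description needs length at least a constant times $n^3$.
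\end{rmk}

Taking $m=2$ in Theorems \ref{upper} and \ref{lower}, and using Remark \ref{append}(a), gives the matrix case.

\begin{corollary}
Let $A$ be an $n\times n$ matrix with real diagonal. The real eigenvalues of all complex matrices with the same diagonal and the same off-diagonal moduli as $A$ form at most $10n^2$ intervals. For $n\geq35$, there is a real $A$ for which they form at least $2\lfloor n/35\rfloor^2$ intervals.
\end{corollary}

\section{Holes in the optimal set for tensors}

A \emph{hole} of a set in $\mathbb{C}$ is a bounded connected component of its complement. By Remark \ref{count}, the closed set $\Omega(\A)$ is determined by at most $2n$ circles. These divide the plane into at most $4n^2$ regions, and every hole contains one of the regions. So $\Omega(\A)$ has at most $4n^2$ holes. The optimal set can have many more.

\begin{thm}\label{holes}
Let $m\geq2$, $n\geq35$ and $d=\lfloor n/35\rfloor$. There is $\A\in\mathbb{C}^{[m,n]}$ such that both $S_m(\A)$ and $S(\A)$ have at least $d^4$ holes if $m\geq3$, and at least $d^3$ holes if $m=2$.
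\end{thm}

\begin{proof}
Start from the tensor of dimension at most $30d+1$ in the proof of Theorem \ref{lower}, with the same $J$, $E$, $Y$ and $t_i$. Choose $0<\delta<1$ so that $Y-1$ keeps its sign on each vertical segment
\[
\operatorname{Re}z=t_i,\qquad|\operatorname{Im}z|\leq\delta.
\]
Put $\rho=1/\delta$ and $c=-\mathbf{i}\rho$, and choose radii $\rho\leq\rho_0<\cdots<\rho_d\leq\rho+\delta$. Append the $d+1$ blocks of Remark \ref{append}(c) that add the circles $|z-c|=\rho_k$. The dimension is now at most $32d+3\leq n$. Raise it to $n$ with blocks $(2)$, and call the result $\A$.

Since $\sqrt{\rho^2-1}\geq\rho-\delta$, the upper arcs of these circles over $0\leq\operatorname{Re}z\leq1$ lie in the strip $|\operatorname{Im}z|\leq\delta$. For $1\leq i<J$ and $1\leq k\leq d$, let $W_{ik}\subset E$ be the open region between the upper arcs of radii $\rho_{k-1}$ and $\rho_k$ in which $t_{2i-1}<\operatorname{Re}z<t_{2i+1}$. Put
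\[
V_{ik}=\{z\in W_{ik}:Y(z)<1\}.
\]
These sets are open, bounded and pairwise disjoint. Each is nonempty, since it contains the points of $W_{ik}$ with real part $t_{2i}$. By Lemma \ref{realize}(i) and Remark \ref{append}(c), each is disjoint from $S(\A)$.

We have $Y>1$ on the vertical sides of $W_{ik}$. A boundary point of $V_{ik}$ therefore lies on one of the circles or satisfies $Y=1$, and in either case it belongs to $S_m(\A)$. It follows that each $V_{ik}$ contains a hole of $S_m(\A)$ and a hole of $S(\A)$. There are $(J-1)d$ such sets. This number is at least $d^4$ when $J=2d^3$, and at least $d^3$ when $J=2d^2$.
\end{proof}

\begin{corollary}
For $n\geq35$ there is a complex $n\times n$ matrix $A$ such that the eigenvalues of all matrices with the same diagonal and the same off-diagonal moduli as $A$ form a set with at least $\lfloor n/35\rfloor^3$ holes.
\end{corollary}

\section{Conclusions}

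We have measured how far exclusion can go with the data used in $\Omega(\A)$ and $\Theta(\A)$. For a real diagonal, the largest number of real intervals of the optimal set has order $n^3$ for tensors of any order $m\geq3$, and order $n^2$ for matrices. For $m\geq3$, descriptions of bounded degree with $O(n^2)$ inequalities fall short of this by a factor of order $n$. With complex diagonal entries, the optimal set can have on the order of $n^4$ holes for $m\geq3$ and $n^3$ holes for matrices.

These results count the excluded pieces and give no lower bound on their length or area. Two questions remain open. We have no matching upper bound for the number of holes in the plane. Also, Theorem \ref{upper} concerns $S(\A)$, and we do not know whether a cubic upper bound holds for the smaller set $S_m(\A)$ with $m\geq3$ fixed.

\begin{thebibliography}{99}

\bibitem{BP} A. Berman, R.J. Plemmons, Nonnegative Matrices in the Mathematical Sciences, SIAM, Philadelphia, 1994.

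\bibitem{CH} P. Camion, A.J. Hoffman, On the nonsingularity of complex matrices, Pacific J. Math. 17 (1966) 211--214.

\bibitem{CMP} L. Cvetkovi\'c, C. Michailidou, I. Prodanovi\'c, Improved inclusion-exclusion eigenvalue localization sets for matrices and matrix polynomials, arXiv:2609.06538, 2026.

\bibitem{LV} B.W. Levinger, R.S. Varga, Minimal Gerschgorin sets II, Pacific J. Math. 17 (1966) 199--210.

\bibitem{LLLL} C. Li, S. Li, Q. Liu, Y. Li, Exclusion sets in eigenvalue inclusion sets for tensors, arXiv:1706.00944, 2017.

\bibitem{LL} C. Li, Y. Li, Minimal Ger\v{s}gorin tensor eigenvalue inclusion set and its numerical approximation, arXiv:1506.01471, 2015.

\bibitem{LLK} C. Li, Y. Li, X. Kong, New eigenvalue inclusion sets for tensors, Numer. Linear Algebra Appl. 21 (2014) 39--50.

\bibitem{Lim} L.H. Lim, Singular values and eigenvalues of tensors: a variational approach, in: Proceedings of IEEE CAMSAP, 2005, pp. 129--132.

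\bibitem{Me} A. Melman, Gershgorin disk fragments, Math. Mag. 83 (2010) 123--129.

\bibitem{Qi} L. Qi, Eigenvalues of a real supersymmetric tensor, J. Symbolic Comput. 40 (2005) 1302--1324.

\bibitem{Va} L.G. Valiant, Completeness classes in algebra, in: Proceedings of the 11th ACM Symposium on Theory of Computing, 1979, pp. 249--261.

\end{thebibliography}

\end{document}
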